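# Encrypted Distributed Stochastic Optimization Needs $d^{\Theta(d)}$ Gradient Evaluations to Reveal Only the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption is used in distributed stochastic optimization in the hope that agents learn the optimal solution and nothing else. In most schemes, however, each agent still evaluates its own gradient at plaintext points. We give nearly matching bounds on the number of evaluations that this goal requires when everything else is perfectly encrypted. For smooth strongly convex costs in dimension $d\ge2$, accuracy $\varepsilon$ and leakage $\delta$, the number of exact gradients is $(\sqrt{d\log(1/\varepsilon)}/\delta)^{\Theta(d)}$, and the exponent is $(1+o(1))d$ for large $d$. With noisy gradients, a superexponential factor also multiplies the usual sample complexity. The lower bound holds for every algorithm, against a single honest-but-curious agent. The upper bound comes from an algorithm that converges almost surely and is private against every coalition over an infinite horizon. We also give an explicit attack that estimates another agent's Hessian from any sufficiently accurate algorithm of subexponential cost.

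## 1. Introduction

In distributed stochastic optimization, several agents minimize the average of their costs using noisy local gradients. The costs are built from sensitive data, which can often be reconstructed from shared gradients (Zhu et al., 2019).

Encryption is an attractive defense because it need not reduce accuracy. It has been combined with consensus (Ruan et al., 2019), gradient methods (Lu and Zhu, 2018) and ADMM (Zhang et al., 2019). Zhou et al. (2026) address the case in which no neighbor is trusted, by joining Paillier encryption with the private random stepsizes of Wang and Poor (2023). Their privacy criterion is that an attacker cannot determine a gradient exactly. The natural ideal is much stronger: the other agents should learn nothing beyond the optimal solution. Gupta et al. (2021) state this ideal and prove a relaxation that protects the affine terms of the costs.

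These gradient schemes share a feature that stronger encryption of messages does not remove. An agent must see the point at which it evaluates its own gradient, and that point depends on the other agents' costs. It is well known that the iterates of particular methods leak information. We ask whether any method can avoid this, and at what cost.

The closest earlier work concerns different questions. Rosulek (2012) showed that some secure computations cannot use the computed function as a black box. Tsitsiklis et al. (2018) and Xu et al. (2021) study queries that hide the minimizer from an observer, whereas we reveal the minimizer and hide everything else. Menart and Nikolov (2025) prove oracle lower bounds for differentially private optimization, which are polynomial in the dimension. To our knowledge, the oracle complexity of revealing only the minimizer has not been determined before.

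Let $N^*$ be the number of gradient evaluations per agent needed for accuracy $\varepsilon$ and leakage $\delta$, with noise variance $\sigma^2$. Put
$$\Lambda=\log\frac1\varepsilon,\qquad m=\frac{\sqrt{d\Lambda}}{\delta},\qquad \bar m=\frac{\sqrt{d\min\{d,\Lambda\}}}{\delta}.$$
For $d\ge2$ and small $\varepsilon,\delta$, in the range specified in Theorem 3, we prove
$$\Lambda\Big(\frac{cm}{\log^3m}\Big)^{d-1}+\frac{\sigma^2}{\varepsilon^2}\Big(\frac{c\bar m}{\log^2\bar m}\Big)^{d+1}\le N^*\le\Lambda(Cm)^{d+1}+\frac{\sigma^2}{\varepsilon^2}(C\bar m)^{d+3}.\tag{1}$$
Without privacy, $O(\Lambda+\sigma^2/\varepsilon^2)$ evaluations suffice in every dimension. With privacy, and for fixed $\varepsilon,\delta,\sigma$, the answer is $d^{(1/2+o(1))d}$. No choice of cryptosystem, stepsizes, coupling weights or network avoids this cost.

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms. TV is total variation distance, and $\log$ is the natural logarithm. The positive constants $c,C$ may change from line to line. They depend only on the number of agents $n$ and the condition number $\kappa$.

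## 2. Preliminaries

### 2.1 Problem Formulation

Agents $1,\dots,n$, with $n\ge2$, seek the minimizer $x^*$ of
$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.$$

**Assumption 1.** Each $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, where $\kappa>1$. Moreover, $\|x^*\|\le1$.

**Assumption 2.** Agent $i$ accesses $f_i$ through an oracle. Given $x$, it returns a fresh random vector $g_i(x)$ with $\mathbb E g_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

An *instance* consists of costs and oracles satisfying these assumptions.

### 2.2 Ideal Encryption

We model perfect encryption by a trusted mediator whose computations nobody sees.

**Definition 1.** An *encrypted algorithm* is run by a mediator with a secret random seed. In each step, the mediator either sends a query point to one agent and receives the oracle's answer, or publishes a message to all agents. Its actions are measurable functions of the seed and the earlier answers. If it stops, it publishes an output $\hat x$. The *view* of a coalition consists of the queries sent to its members, their answers, and everything published.

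A mediator can emulate any protocol, on any graph, that uses the costs only through the oracles. This includes the algorithm of Zhou et al. (2026). The agents in such a protocol see at least the view defined above, so lower bounds in this model apply to it.

**Definition 2.** An algorithm is *$\delta$-private* if every coalition has a simulator with the following property. On every instance, given only $x^*$ and the coalition's own costs and oracles, it produces a random view within TV distance $\delta$ of the true view. An algorithm is *$\varepsilon$-accurate* if $\mathbb P(\|\hat x-x^*\|\le\varepsilon)\ge2/3$ on every instance.

Simulation from the exact solution follows the notion of private approximation of Feigenbaum et al. (2006). We define $N^*$ as the least $N$ for which some $\delta$-private, $\varepsilon$-accurate algorithm sends at most $N$ queries to each agent.

## 3. The Proposed Algorithm and Performance Analyses

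### 3.1 Privacy-Preserving Algorithm Design

The algorithm keeps a public ball containing $x^*$. It locates $x^*$ precisely by querying a fixed net of the ball. It then publishes a smaller ball, whose center is perturbed by much more than the location error.

Let $\delta\le1/2$, and choose $\delta_k>0$ with $\sum_k\delta_k^2\le\delta^2$. Put $s_k=40\kappa\sqrt d/\delta_k$. Let $\mathcal P_k$ be a public $(1/s_k)$-net of the unit ball with $|\mathcal P_k|\le(3s_k)^d$.

We use the vector median-of-means estimator (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). From $C(1+\sigma^2/t^2)\log(2/p)$ independent samples of a vector with total variance at most $\sigma^2$, it estimates the mean within distance $t$ with probability at least $1-p$. In iteration $k$, we take $t=\kappa2^{-k}/s_k$ and $p=\delta_k^2/(2|\mathcal P_k|)$. The required batch size satisfies
$$n_k\le C(1+\sigma^24^ks_k^2)\,d\log s_k.\tag{2}$$

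Let $\nu^0,\nu^1,\dots$ be independent secret vectors with density $\varrho(v)=\prod_{l=1}^d\cos^2(\pi v_l/2)$ on $[-1,1]^d$. This density was used for privacy by Farokhi and Sandberg (2019).

**Algorithm 1.** Set $x^0=0$ and $R_0=1$. For $k=0,1,\dots$:

1. Query every agent $n_k$ times at each point of $x^k+R_k\mathcal P_k$.
2. At each of these points, form the median-of-means estimate $\hat g$ of $\nabla F$ from the samples $\frac1n\sum_ig_i$. Let $\tilde x^k$ be a point at which $\|\hat g\|$ is smallest.
3. If $\|\hat g(\tilde x^k)\|\le2\kappa R_k/s_k$, publish
$$x^{k+1}=\tilde x^k+\frac{R_k}{4\sqrt d}\,\nu^k,\qquad R_{k+1}=R_k/2.$$
Otherwise restart by publishing $x^{k+1}=0$ and $R_{k+1}=1$.

### 3.2 Convergence Analysis

Call iteration $k$ *clean* if all its estimates have error at most $\kappa R_k/s_k$. Since $R_k\ge2^{-k}$, it is clean with conditional probability at least $1-\delta_k^2/2$.

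**Lemma 1.** Suppose that iteration $k$ is clean.

(i) If $\|x^k-x^*\|\le R_k$, there is no restart.

(ii) If there is no restart, then $\|\tilde x^k-x^*\|\le3\kappa R_k/s_k$.

(iii) In all cases, $\|x^{k+1}-x^*\|\le R_{k+1}$.

*Proof.* In (i), some queried point is within $R_k/s_k$ of $x^*$, and its estimate has norm at most $2\kappa R_k/s_k$. In (ii), strong convexity gives $\|\tilde x^k-x^*\|\le\|\nabla F(\tilde x^k)\|\le3\kappa R_k/s_k$. This bound and the norm of the added noise are each at most $R_k/4$, which proves (iii) when there is no restart. After a restart, (iii) is Assumption 1. ∎

**Theorem 1.** Almost surely, $\|x^k-x^*\|=O(2^{-k})$. With probability at least $1-\delta^2/2$, we have $\|x^k-x^*\|\le2^{-k}$ for all $k$.

*Proof.* With probability at least $1-\delta^2/2$, all iterations are clean, and Lemma 1 gives the second claim by induction. By the Borel–Cantelli lemma, almost surely all iterations from some index onward are clean. By (iii), the ball contains $x^*$ after the first of these. By (i), its radius then halves forever. ∎

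### 3.3 Privacy Analysis

**Theorem 2.** Algorithm 1 is $\delta$-private over any finite or infinite horizon. The upper bound in (1) holds for all $\varepsilon,\delta\le1/2$.

*Proof.* The simulator publishes $x^{k+1}=x^*+2^{-k}\nu^k/(4\sqrt d)$ and $R_{k+1}=2^{-k-1}$. These values determine the queries, which it answers using the coalition's oracles.

Modify Algorithm 1 so that, in an iteration that is not clean, it sets $\tilde x^k=x^*$ and does not restart. This changes the execution with probability at most $\delta^2/2\le\delta/2$. By Lemma 1, the modified algorithm never restarts and always has $\|\tilde x^k-x^*\|\le3\kappa R_k/s_k$.

Compare the modified and simulated processes, with the oracle answers of all agents appended to both. Given the past, the answers have the same law in both. After a common affine change of variables, the two conditional laws of $x^{k+1}$ are $\varrho$ and its translate by a vector $v$ with
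$$\|v\|\le12\kappa\sqrt d/s_k=0.3\,\delta_k.$$
The function $\sqrt\varrho$ is Lipschitz on $\mathbb R^d$, and
$$\int\big(\sqrt{\varrho(y-v)}-\sqrt{\varrho(y)}\big)^2dy\le\int\langle v,\nabla\sqrt\varrho\rangle^2=\frac{\pi^2}4\|v\|^2.$$
Hence the Hellinger affinity of the two conditional laws is at least $1-\delta_k^2/8$. Integrating successively, the affinity over any finite horizon is at least $1-\delta^2/8$. Since $\mathrm{TV}^2\le2(1-\text{affinity})$, the TV distance is at most $\delta/2$. The distance over an infinite horizon is the limit of these distances. This proves privacy.

For the complexity bound, stop after $J=\lceil\log_2(1/\varepsilon)\rceil$ iterations and take
$$\delta_k^2=\frac{\delta^2}{2J}+\frac{\delta^2}{8d}\,2^{-(J-k)/(2d)},\qquad0\le k<J.$$
These numbers sum to at most $\delta^2$, and Theorem 1 gives accuracy. They satisfy $s_k\le Cm$ and $s_k\le C\bar m\,2^{(J-k)/(4d)}$. By (2), each agent receives at most
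$$\sum_{k<J}(Cs_k)^{d+1}(1+\sigma^24^ks_k^2)\le J(Cm)^{d+1}+\sigma^24^J(C\bar m)^{d+3}\sum_{k<J}2^{-(J-k)}$$
queries. This is the upper bound in (1). ∎

## 4. A Lower Bound for All Encrypted Algorithms

Agent 1 will be the victim and agent 2 the curious agent. The cost of agent 2 contains a chain of nested bumps, and an accurate algorithm must find them in turn. Successively hidden pieces are a classical device in oracle lower bounds (Nemirovski, 1994). Here each bump is easy to find without privacy. The difficulty is that the mediator's knowledge of its location is displaced by an amount that depends on the victim's curvature.

### 4.1 Construction of Hard Instances

Fix a smooth function $\psi$ with $\psi(t)=1$ for $t\le1/2$ and $\psi(t)=0$ for $t\ge1$. The function $\langle w,x-z\rangle\psi(\|x-z\|/r)$ has gradient norm at most $C_\psi\|w\|$ and Hessian norm at most $C_\psi\|w\|/r$, where $C_\psi$ is an absolute constant.

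The construction has parameters $J\ge1$, $\lambda\ge1$ and $0<\alpha\le1/4$. Put
$$\beta=\frac{1+\kappa}2,\qquad K=\lambda\max\Big\{4,\frac{2C_\psi}{\kappa-1}\Big\},\qquad\rho_j=\frac{\alpha^j}{2\lambda},\qquad r_j=K\rho_j.$$
Let $\xi_1,\dots,\xi_{J+1},\zeta_1,\dots,\zeta_J$ be independent $N(0,I/d)$ vectors. Each such vector $\xi$ satisfies the standard bounds
$$\mathbb P(\|\xi\|>\lambda)\le e^{-d(\lambda-1)^2/2},\qquad\sup_x\mathbb P(\|\xi-x\|\le t)\le(2t)^d.\tag{3}$$
Let $\mathcal R$ be the event that all $2J+1$ vectors have norm at most $\lambda$.

Define $z_0=0$, $z_j=z_{j-1}+\rho_{j-1}\xi_j$ and $w_j=\rho_j\zeta_j$. Let $B_j$ be the closed ball with center $z_j$ and radius $r_j$, and put
$$f^{(j)}(x)=\frac\beta2\|x\|^2+\sum_{l\le j}\langle w_l,x-z_l\rangle\,\psi\Big(\frac{\|x-z_l\|}{r_l}\Big).$$
The victim's secret is a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$. Write $T=(H+(n-1)\beta I)^{-1}$, so that $\|T\|\le1$. The costs are
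$$f_1(x)=\tfrac12x^\top Hx-b^\top x,\qquad f_2=f^{(J)},\qquad f_i=f^{(0)}\quad(i\ge3),$$
where $b=T^{-1}z_{J+1}+\sum_jw_j$. All oracles are exact. The key identity is
$$Tb=\sum_{j=1}^J\rho_{j-1}y_j+\rho_J\xi_{J+1},\qquad y_j=\xi_j+\alpha T\zeta_j.\tag{4}$$
Thus $f_1$ depends on $(\xi_j,\zeta_j)$ only through $y_j$.

Fix an algorithm with at most $N$ queries per agent. We may assume that it respects this bound and produces an output on every sequence of answers. Its *message sequence* is the list of queries to agent 2, followed by the output, followed by blanks.

Let *run $j$* be the execution with the same seed and the same $f_1$, but with $f_2$ replaced by $f^{(j-1)}$. Denote its message sequence by $q^j_1,q^j_2,\dots$. Set $\tau_0=1$. Let $\tau_j$ be the first index $s\ge\tau_{j-1}$ at which $q^j_s$ is a query in $B_j$, the output, or a blank. With $X_0$ constant, define
$$X_j=(X_{j-1},\xi_j,\zeta_j,q^j_1,\dots,q^j_{\tau_j}).$$
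Both $X_{j-1}$ and the whole of run $j$ are functions of
$$\text{the seed},\qquad b,\qquad(\xi_l,\zeta_l)_{l<j}.\tag{5}$$

**Lemma 2.** On $\mathcal R$, the following hold.

(i) Assumption 1 is satisfied, $x^*=z_{J+1}$, and $\|x^*-z_j\|\le r_j/2$ for $1\le j\le J$.

(ii) The true message sequence agrees with run $j$ through index $\tau_j$. This is the first index at which the true message is a query in $B_j$ or the output.

*Proof.* We have $\|z_{j+1}-z_j\|+r_{j+1}\le(\lambda+K\alpha)\rho_j\le r_j/2$. So $B_{j+1}$ lies in the ball of radius $r_j/2$ about $z_j$, and so does $z_{J+1}$.

The Hessian of bump $j$ vanishes outside the shell $r_j/2<\|x-z_j\|<r_j$, and these shells are disjoint. Its norm is at most $C_\psi\lambda/K\le(\kappa-1)/2$. Hence $I\preceq\nabla^2f_2\preceq\kappa I$. At $z_{J+1}$, bump $j$ has gradient $w_j$, so the definition of $b$ gives $\nabla F(z_{J+1})=0$. Also $\|z_{J+1}\|\le\lambda\sum_{j\ge0}\rho_j\le1$. This proves (i).

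Outside $B_j$ we have $f_2=f^{(j-1)}$. Therefore the true run and run $j$ agree through the first message that is a query in $B_j$ or the output. The balls are nested, so the index of that message is nondecreasing in $j$. By induction it equals $\tau_j$. ∎

In particular, neither $f_2$ nor $x^*$ depends on $H$.

### 4.2 Complexity Analysis

We need two probabilistic lemmas. The first shows that a total leakage $\eta$ leaves only about $\eta/\sqrt J$ for a typical one of $J$ steps. It is in the spirit of the weak-type square function inequality of Burkholder (1966).

**Lemma 3.** Let $P_+,P_-$ be two laws of $X_J$ at TV distance at most $\eta$, where $0<\eta\le1/200$. Let $\theta_j$ be the TV distance between the two conditional laws of $X_j$ given $X_{j-1}$. There are events $\mathcal G_j$, determined by $X_{j-1}$, on which both conditional laws are defined and such that
$$P_+(\mathcal G_j)\ge0.98,\qquad\sum_{j=1}^J\mathbb E_+[\theta_j1_{\mathcal G_j}]\le208\,\eta\sqrt J.$$

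*Proof.* Let $\bar P=(P_++P_-)/2$, and write the density of $P_\pm$ with respect to $\bar P$ on $\sigma(X_j)$ as $1\pm D_j$. Then $D_j$ is a $\bar P$-martingale with $D_0=0$ and $\bar{\mathbb E}|D_j|\le\eta$.

Put $h=100\eta$, $\Delta_j=D_j-D_{j-1}$ and $\mathcal G_j=\{|D_{j-1}|\le h\}$. Markov's inequality and $P_+\le2\bar P$ give $P_+(\mathcal G_j^c)\le0.02$. On $\mathcal G_j$, the conditional densities are $(1\pm D_j)/(1\pm D_{j-1})$. Hence
$$\theta_j=\frac{\bar{\mathbb E}[\,|\Delta_j|\mid X_{j-1}]}{1-D_{j-1}^2},\qquad\mathbb E_+[\theta_j1_{\mathcal G_j}]\le2\,\bar{\mathbb E}[|\Delta_j|1_{\mathcal G_j}].$$

Let $\Phi(x)=x^2$ for $|x|\le2h$, and $\Phi(x)=4h|x|-4h^2$ otherwise. By convexity, the remainder $\Phi(x+\Delta)-\Phi(x)-\Phi'(x)\Delta$ is nonnegative. For $|x|\le h$, it is at least $\min\{\Delta^2,h|\Delta|\}$. Summing along the martingale gives
$$\sum_j\bar{\mathbb E}\big[1_{\mathcal G_j}\min\{\Delta_j^2,h|\Delta_j|\}\big]\le\bar{\mathbb E}\Phi(D_J)\le4h\eta.$$
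Finally, $|\Delta|\le h/\sqrt J+(\sqrt J/h)\min\{\Delta^2,h|\Delta|\}$. Thus $\sum_j\bar{\mathbb E}[|\Delta_j|1_{\mathcal G_j}]\le104\,\eta\sqrt J$, and the claim follows. ∎

The second lemma shows that a search with little leakage rarely finds a small target. Its hypothesis concerns only the messages up to the first hit, because the mediator gains new information at that moment.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\Gamma$ be the law of jointly Gaussian vectors $(Y_+,Y_-)$ with marginals $\gamma$ and cross-covariance $(\cos\varphi)I$, where $\varphi>0$.

**Lemma 4.** Let $P_\pm$ be laws of $(Y_+,Y_-,q)$, where $q=(q_1,\dots,q_M)$ is a sequence of messages. Suppose that
$$dP_\pm=L^\pm(Y_\pm,q)\,d\Gamma\,dQ_\pm,\tag{6}$$
where $Q_\pm$ is the marginal law of $q$.

Let $\mathcal B$ be a set of messages and $\mathcal D$ a set of sequences, both measurably determined by $(Y_+,Y_-)$. Assume that, under $\Gamma$, each fixed message lies in $\mathcal B$ with probability at most $p$, and each fixed sequence lies in $\mathcal D$ with probability at most $p'$.

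Let $\tau$ be the first index with $q_\tau\in\mathcal B$, or $M$ if there is none. Let $\theta$ be the TV distance between the two laws of $(Y_+,Y_-,q_1,\dots,q_\tau)$. Then, for every $u>0$ and every integer $\ell\ge1$ with $\ell\varphi\le\pi/4$,
$$P_+(\text{some }q_s\in\mathcal B,\text{ or }q\in\mathcal D)\le u(2\ell Mp+p')+8\ell\theta+\frac{16u^{-a}}a,\tag{7}$$
where $a=\tan^2(\ell\varphi)\le1$.

*Proof.* **Step 1: the set of points that ever become likely is small.** Under $Q_+$, put
$$L_s(y)=\mathbb E[L^+(y,q)\mid q_1,\dots,q_s],\qquad L^*(y)=\max_{1\le s\le M}L_s(y).$$
For almost every $y$, $L_s(y)$ is a nonnegative martingale. Also $\int L_s\,d\gamma=1$ almost surely.

Fix $v>0$. Let $A_0=0$ and $A_s=v\,\gamma\{y:\max_{r\le s}L_r(y)\ge v\}$. Apply Doob's maximal inequality from time $s$ and integrate over $y$. This gives
$$\mathbb E[A_M-A_{s-1}\mid q_1,\dots,q_s]\le\int L_s\,d\gamma=1.$$
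In particular, $\mathbb EA_M\le1$. Since $A_s$ is nondecreasing,
$$A_M^2\le2\sum_s(A_s-A_{s-1})(A_M-A_{s-1}).$$
Taking expectations yields the classical energy bound $\mathbb EA_M^2\le2$. By Jensen's inequality,
$$\mathbb E\big[\gamma\{L^*\ge v\}^{1+a}\big]\le2v^{-1-a}.\tag{8}$$

**Step 2: the likelihood changes slowly along a path.** We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Let $G,G'$ be independent with law $\gamma$, and put
$$Z_l=G\cos(l\varphi)+G'\sin(l\varphi),\qquad0\le l\le2\ell.$$
From now on, expectations are taken with $q\sim Q_+$ independent of this path.

Each consecutive pair has law $\Gamma$, with its even-indexed member playing the role of $Y_+$. It therefore defines a target $\mathcal B_l$ and a stopping time $\tau^{(l)}$, for $1\le l\le2\ell$. Let $\bar\tau=\min_l\tau^{(l)}$.

For a fixed path, let $\mu_l$ be the measure $L^\pm(Z_l,q)\,Q_\pm(dq)$, with sign $+$ for even $l$ and $-$ for odd $l$. Restrict $\mu_l-\mu_{l-1}$ to the $\sigma$-algebra of the messages through $\tau^{(l)}$. By (6), its variation norm has mean $2\theta$ over the path. Restricting further to the messages through $\bar\tau$ cannot increase that norm. The triangle inequality now gives
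$$\mathbb E|L_{\bar\tau}(Z_0)-L_{\bar\tau}(Z_{2\ell})|\le4\ell\theta.\tag{9}$$

**Step 3: both ends of the path are rarely likely.** Gaussian hypercontractivity (Nelson, 1973) implies the following. Standard Gaussian vectors with cross-covariance $rI$, $0\le r\le1$, both lie in a measurable set $S$ with probability at most $\gamma(S)^{2/(1+r)}$. For $Z_0$ and $Z_{2\ell}$, we have $r=\cos(2\ell\varphi)$, so the exponent is $1+a$.

Let $V=\min\{L^*(Z_0),L^*(Z_{2\ell})\}$. Conditioning on $q$ and using (8), we get $\mathbb P(V\ge v)\le2v^{-1-a}$. Integrating this tail,
$$\mathbb E[V1_{\{V\ge u/2\}}]\le2(u/2)^{-a}(1+1/a)\le8u^{-a}/a.\tag{10}$$

**Step 4: conclusion.** Let $\mathcal A$ be the event that some $q_s$ lies in some $\mathcal B_l$, or that $q\in\mathcal D(Z_0,Z_1)$. It has probability at most $2\ell Mp+p'$. It is determined by the path and $q_1,\dots,q_{\bar\tau}$, since $\bar\tau=M$ when there is no hit. By optional stopping, the left side of (7) is at most $\mathbb E[L_{\bar\tau}(Z_0)1_{\mathcal A}]$.

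We split this expectation into three parts.

- Where $L_{\bar\tau}(Z_0)<u$, the contribution is at most $u(2\ell Mp+p')$.
- Where $L_{\bar\tau}(Z_{2\ell})<L_{\bar\tau}(Z_0)/2$, it is at most $8\ell\theta$, by (9).
- Elsewhere we have $u\le L_{\bar\tau}(Z_0)\le2V$, so it is at most $16u^{-a}/a$, by (10).

Adding these proves (7). ∎

**Theorem 3.** There is $\delta_0>0$, depending only on $n$ and $\kappa$, such that the lower bound in (1) holds whenever
$$d\ge2,\qquad\sigma\ge0,\qquad0<\delta\le\delta_0,\qquad0<\varepsilon\le\frac{\delta_0}{\log(1/\delta)}.$$
It holds even if privacy is required only against agent 2.

*Proof.* **Step 1: parameters.** We first choose large constants $U$ and $C_0$, and then a small $\delta_0$. Note that $m\ge1/\delta_0$. Use the construction of Section 4.1 with
$$\alpha=\frac{C_0\log m}m,\qquad J=1+\Big\lfloor\frac\Lambda{2\log m}\Big\rfloor,\qquad\lambda=1+\sqrt{\log\frac{2J+1}\delta}.$$
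Then $\mathbb P(\mathcal R^c)\le\delta$ by (3), and $\alpha^{J-1}\ge m^{-(J-1)}\ge\sqrt\varepsilon$. Also $\lambda^2\le C\log(\Lambda/\delta)$, so $K^2\le C\log m$. Consequently $\alpha$, $K\alpha$ and $\lambda\sqrt\varepsilon$ tend to zero as $\delta_0\to0$, uniformly over the stated range.

Let $P_+$ and $P_-$ correspond to $H=I$ and $H=\kappa I$. Write $T=t_\pm I$ in the two cases, so that $0<t_-<t_+\le1$. Put
$$\varphi=\arctan(\alpha t_+)-\arctan(\alpha t_-),\qquad\ell=\Big\lceil\frac1{2\varphi}\sqrt{\frac{\log d}d}\,\Big\rceil.$$
We have $c_0\alpha\le\varphi\le\alpha$, where $c_0=(t_+-t_-)/2$. It follows that $\ell\varphi\le\pi/4$ and $a\ge(\log d)/(4d)$. Using $J\ge\Lambda/(2\log m)$ and $\log d\le2\log m$, we also obtain
$$\ell\le\frac1{c_0\alpha},\qquad\frac{\ell\delta}{\sqrt J}\le\delta+\frac1{c_0C_0}.\tag{11}$$

**Step 2: use of privacy.** Fix Gaussian vectors in $\mathcal R$. The two instances have the same $f_2$ and the same $x^*$. Hence the two views of agent 2 are within TV distance $2\delta$.

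By Lemma 2(ii), $X_J$ is the same function of the Gaussian vectors and that view in both cases. Accounting for $\mathcal R^c$, the two laws of $X_J$ are within $3\delta$. So Lemma 3 applies with $\eta=3\delta$.

**Step 3: one level.** Fix $j$, and let $q$ consist of the $M$ messages of run $j$ starting at index $\tau_{j-1}$. The integer $M$ is chosen below. Put
$$Y_\pm=\sqrt d\;\frac{\xi_j+\alpha t_\pm\zeta_j}{\sqrt{1+\alpha^2t_\pm^2}}.$$
This pair has law $\Gamma$ and determines $(\xi_j,\zeta_j)$.

Under $P_\pm$, identity (4) writes $Tb$ as a function of the earlier levels, plus a multiple of $Y_\pm$, plus an independent nondegenerate Gaussian vector. By Bayes' rule, the conditional law of $(Y_+,Y_-)$ given the variables (5) has a density with respect to $\Gamma$ that involves only $Y_\pm$. Since $(X_{j-1},q)$ is a function of (5), the same is true given $(X_{j-1},q)$. Thus (6) holds conditionally on $X_{j-1}$.

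Let $\mathcal B$ be the set of queries in $B_j$. Let $\mathcal D$ be the set of sequences whose output is present and lies within $\varepsilon+r_j$ of $z_j$. By (3) and $\varepsilon/\rho_{j-1}\le2\lambda\sqrt\varepsilon$, we may take
$$p=(2K\alpha)^d,\qquad p'=(2K\alpha+4\lambda\sqrt\varepsilon)^d.$$
The stopped sequence in Lemma 4 is a function of $X_j$, because only blanks follow an output. Hence $\theta\le\theta_j$.

Call level $j$ *fast* if the event in (7) occurs. Take $u=U^d$ and $M=\lfloor1/(200\,\ell up)\rfloor$, so that $2\ell Mup\le0.01$. For a large absolute constant $U$,
$$\frac{16u^{-a}}a\le\frac{64}{\log2}\,d^{\,1-(\log U)/4}\le0.01.$$
For small $\delta_0$, we also have $up'\le0.01$. Moreover, (11) and $d\le2(d-1)$ give
$$M\ge\Big(\frac{cm}{\log^2m}\Big)^{d-1}\ge1.\tag{12}$$
Applying Lemma 4 on $\mathcal G_j$, we conclude that
$$P_+(\text{level }j\text{ is fast})\le0.05+8\ell\,\mathbb E_+[\theta_j1_{\mathcal G_j}].$$

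**Step 4: all levels.** By Lemma 3, the average of the last term over $j$ is at most $4992\,\ell\delta/\sqrt J$. By (11), this is at most $0.05$ for large $C_0$ and small $\delta_0$. Markov's inequality shows that at least half of the levels are fast with probability at most $0.2$.

With probability at least $0.6$, the event $\mathcal R$ holds and $\|\hat x-x^*\|\le\varepsilon$. In that case, by Lemma 2, message $\tau_j$ is either a query in $B_j$ or an output within $\varepsilon+r_j$ of $z_j$. So $\tau_j\ge\tau_{j-1}+M$ for every level that is not fast. Therefore
$$P_+(\mathcal R\text{ holds and agent 2 receives at least }MJ/2\text{ queries})\ge0.4.\tag{13}$$
Together with (12) and $J\ge\Lambda/(2\log m)$, this shows that $N$ is at least the first term of the lower bound.

The derivation of (13) used only two properties of the algorithm, for Gaussian vectors in $\mathcal R$: its accuracy, and the bound $2\delta$ between the two views.

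**Step 5: noisy gradients.** Let $\sigma>0$, and put
$$\varepsilon_1=\max\Big\{\varepsilon,\frac{e^{-d}\delta_0}{\log(1/\delta)}\Big\},\qquad R=\frac\varepsilon{\varepsilon_1}\le1.$$
Take the hard family for $(\varepsilon_1,\delta)$, and let $m_1,\alpha,M,J$ be its parameters. Then $m_1\ge\bar m$.

Rescale each cost $f$ to $R^2f(x/R)$. On $\mathcal R$, Assumption 1 still holds. The gradient of agent 2 becomes $\beta x+v(x)$, where $\|v(x)\|\le C_\psi R\sum_j\|w_j\|\le C_\psi R\alpha$.

Let $\pi_0=\min\{1,(C_\psi R\alpha/\sigma)^2\}$. Give agent 2 the oracle that returns $\beta x+v(x)/\pi_0$ with probability $\pi_0$, and $\beta x$ otherwise. This oracle satisfies Assumption 2.

From the given algorithm, build a new algorithm for the unscaled instances with exact oracles. The new mediator performs the rescaling and tosses the oracle's coin itself. It forwards a query to agent 2 only when the coin requires $v(x)$. It is $\varepsilon_1$-accurate on $\mathcal R$, and it forwards at most $\pi_0N$ queries in expectation.

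The new view of agent 2 can be generated from the old view without knowing $H$. A query with $v(x)\ne0$ was forwarded exactly when its answer differs from $\beta x$. The other queries are forwarded independently with probability $\pi_0$. So the two new views are within $2\delta$, and (13) gives $\pi_0N\ge0.2MJ$. Hence
$$N\ge0.2M\Big(\frac{\sigma\varepsilon_1}{C_\psi\alpha\varepsilon}\Big)^2\ge\frac{\sigma^2}{\varepsilon^2}\Big(\frac{cm_1}{\log^2m_1}\Big)^{d+1},$$
where we used (12) and $\varepsilon_1/\alpha\ge ce^{-d}m_1/\log^2m_1$.

Since $x/\log^2x$ increases for $x\ge e^2$, this gives the second term of the lower bound. Averaging the two bounds and decreasing $c$ completes the proof. ∎

**Remark 1.** Steps 1–4 use only that agent 2's answer at $x$ is determined by $f_2$ near $x$. The first term in (1) therefore survives if the oracle also returns function values and higher derivatives. It also survives if the mediator is given $f_1$ in full.

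**Remark 2.** For fixed $d$ and $\sigma=0$, the exponent $d-1$ of $1/\delta$ cannot be increased. Keep a box containing $x^*$, with longest side $D$. Cut that side by a hyperplane $\Pi$ placed uniformly in its middle third.

The minimizer $x_\Pi$ of $F$ on $\Pi$ is within $\sqrt\kappa D$ of $x^*$. Its gradient is normal to $\Pi$, points away from the side of $x^*$, and has norm at least $\operatorname{dist}(x^*,\Pi)$. Query a public $h$-net of the part of $\Pi$ within $\sqrt\kappa D$ of the box. The net point with the smallest tangential gradient is within $\kappa h$ of $x_\Pi$. Its normal derivative therefore identifies the correct side unless $\operatorname{dist}(x^*,\Pi)\le\kappa^2h$, which has probability at most $6\kappa^2h/D$.

Take $h$ to be a small multiple of $\delta D/\Lambda$. Then all $O(\Lambda)$ decisions are correct with probability at least $1-\delta$, and a simulator can make the correct decisions from $x^*$. Thus $N^*=O(\Lambda(\Lambda/\delta)^{d-1})$. For $d=1$ this is bisection, which leaks nothing.

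## 5. Application to Distributed Estimation

In the estimation example of Zhou et al. (2026), a sensor has a regularized least-squares cost. Its Hessian is $2(M_i^\top M_i+\omega I)$, where $M_i$ is its measurement matrix and $\omega$ is the regularization weight. We now show how a curious agent can estimate the Hessian of such a quadratic cost by a simple correlation.

Use the instances of Section 4.1 with an arbitrary $H$ and with
$$d\ge2,\qquad\lambda=4,\qquad\alpha=\frac1{4\sqrt d},\qquad1\le J\le d^2.$$
Agent 2 knows the parameters of its own cost. Among its queries and the output, it records the first point $\chi_j$ that lies in $B_j$. It then computes
$$\hat T=\frac dJ\sum_{j=1}^J\frac{\chi_j-z_j}{\rho_j}\,\zeta_j^\top.$$

**Theorem 4.** Consider any encrypted algorithm that is $\alpha^J$-accurate and sends at most $N\ge1$ queries to each agent. For every $H$, there is an event $\mathcal S$ of probability at least $0.66$ on which $\hat T$ is defined, and
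$$\mathbb E\Big[1_{\mathcal S}\frac{|\operatorname{tr}(\hat T-T)|}d\Big]\le C\sqrt{\frac{\log2N}d},\qquad\mathbb E\Big[1_{\mathcal S}\frac{\|\hat T-T\|_*}d\Big]\le C\sqrt{\frac{\log2N}d}+C\sqrt{\frac dJ}.$$

*Proof.* Let $\mathcal S=\mathcal R\cap\{\|\hat x-x^*\|\le\alpha^J\}$. By (3), $\mathbb P(\mathcal R^c)\le(2d^2+1)e^{-9d/2}<0.002$, so $\mathbb P(\mathcal S)\ge0.66$. Since $\alpha^J\le r_J/2$, on $\mathcal S$ the output lies in every $B_j$. Lemma 2 then gives $\chi_j=q^j_{\tau_j}$.

Define
$$e_j=\frac{q^j_{\tau_j}-z_{j-1}-\rho_{j-1}y_j}{\rho_j}$$
if this message is a point and the resulting vector has norm at most $K+4$. Otherwise put $e_j=0$. Then $e_j$ is a function of $X_j$. On $\mathcal S$ we have $(\chi_j-z_j)/\rho_j=T\zeta_j+e_j$, and hence
$$\frac{\hat T-T}d=T\Big(\frac1J\sum_j\zeta_j\zeta_j^\top-\frac Id\Big)+\frac1J\sum_je_j\zeta_j^\top.\tag{14}$$

Condition on the seed, on $y_j$, and on all Gaussian vectors other than $\xi_j,\zeta_j$. By (4) and (5), this fixes $X_{j-1}$ and run $j$. So $e_j$ is either zero or one of at most $N+1$ fixed vectors of norm at most $K+4$.

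Under this conditioning, $\zeta_j$ is Gaussian with covariance at most $I/d$. Its conditional mean is $\alpha T(I+\alpha^2T^2)^{-1}y_j$, whose expected squared norm is at most $\alpha^2$. The bound on the maximum of finitely many Gaussian variables now gives
$$\mathbb E|\langle e_j,W\zeta_j\rangle|\le(K+4)\Big(\alpha+\sqrt{\frac{2\log(2N+2)}d}\Big)\le C\sqrt{\frac{\log2N}d}\tag{15}$$
for every matrix $W$ determined by $X_{j-1}$ with $\|W\|\le1$.

Take traces in (14). The first claim follows from (15) with $W=I$ and from $\operatorname{Var}(\zeta_j^\top T\zeta_j)\le2/d$.

For the second claim, let $E_j=\mathbb E[e_j\zeta_j^\top\mid X_{j-1}]$. By duality of the trace and spectral norms, (15) also bounds $\mathbb E\|E_j\|_*$. The matrices $e_j\zeta_j^\top-E_j$ are martingale differences, and the matrices $\zeta_j\zeta_j^\top-I/d$ are independent and centered. Each has expected squared Frobenius norm at most $C$. Since $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, the average of either family has expected trace norm at most $C\sqrt{d/J}$. Substituting these bounds in (14) completes the proof. ∎

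**Remark 3.** Suppose that $N=e^{o(d)}$. With $J=1$, accuracy $1/(4\sqrt d)$ already reveals a scalar curvature $H=hI$ up to vanishing error on $\mathcal S$. With $J/d\to\infty$, the attacker recovers $T$ with vanishing relative error in trace norm. Projecting $\hat T$ onto the admissible matrices and inverting recovers $H$ in the same sense. None of this information is contained in $(f_2,x^*)$, whose law does not depend on $H$. The attack takes time polynomial in $N$ and $d$ and inspects no ciphertext.

## 6. Conclusions

When agents evaluate their gradients at plaintext points, revealing only the optimal solution is possible without trusted neighbors, given ideal encryption. For fixed accuracy and leakage, it takes $d^{(1/2+o(1))d}$ evaluations. As $\varepsilon\to0$ with fixed noise, the factor multiplying $\sigma^2/\varepsilon^2$ is $(d/\delta)^{\Theta(d)}$.

The lower bounds are worst-case results over smooth strongly convex costs, and they do not contradict guarantees under weaker privacy criteria. The upper bound is proved for an ideal mediator with real arithmetic. An efficient method must therefore restrict the class of costs, accept leakage beyond the optimum, or evaluate the local gradients themselves under encryption, as in Sav et al. (2021). The exact power of $\log(1/\varepsilon)$ in fixed dimension and the optimal dependence on $n$ and $\kappa$ remain open.

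## References

Burkholder, D.L. (1966). Martingale transforms. *Annals of Mathematical Statistics*, 37.

Farokhi, F. and Sandberg, H. (2019). Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, 99.

Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M.J., and Wright, R.N. (2006). Secure multiparty computation of approximations. *ACM Transactions on Algorithms*, 2.

Gupta, N., Gade, S., Chopra, N., and Vaidya, N.H. (2021). Preserving statistical privacy in distributed optimization. *IEEE Control Systems Letters*, 5. arXiv:2004.01312.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17.

Lu, Y. and Zhu, M. (2018). Privacy preserving distributed optimization using homomorphic encryption. *Automatica*, 96.

Menart, M. and Nikolov, A. (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

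Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206.

Rosulek, M. (2012). Must you know the code of $f$ to securely compute $f$? *CRYPTO*.

Ruan, M., Gao, H., and Wang, Y. (2019). Secure and privacy-preserving consensus. *IEEE Transactions on Automatic Control*, 64.

Sav, S., et al. (2021). POSEIDON: Privacy-preserving federated neural network learning. *NDSS*.

Tsitsiklis, J.N., Xu, K., and Xu, Z. (2018). Private sequential learning. *COLT*.

Wang, Y. and Poor, H.V. (2023). Decentralized stochastic optimization with inherent privacy protection. *IEEE Transactions on Automatic Control*, 68.

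Xu, J., Xu, K., and Yang, D. (2021). Learner-private convex optimization. *ICML*. arXiv:2102.11976.

Zhang, C., Ahmad, M., and Wang, Y. (2019). ADMM based privacy-preserving decentralized optimization. *IEEE Transactions on Information Forensics and Security*, 14.

Zhou, H., Chen, C., Zhi, Y., and Gao, H. (2026). Privacy-preserving distributed stochastic optimization with homomorphic encryption and heterogeneous stepsizes. *23rd IFAC World Congress*. arXiv:2604.21381.

Zhu, L., Liu, Z., and Han, S. (2019). Deep leakage from gradients. *NeurIPS*.
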